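\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\F{\mathcal{F}}
\def\real{\mathbb{R}}
\def\complex{\mathbb{C}}
\def\ii{\mathrm{i}}
\def\Z{\mathsf{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\conv}{conv}

\title{\bf Silent Harmonics and the Memory Cost of Acceleration in\\ Time-Varying Smooth Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To track a moving optimizer, a linear first-order method must embed the modes of that optimizer. However, an exosystem may also have \emph{silent} harmonics, which change the shape of the objective but do not appear in its optimizer. In this paper, we show that these harmonics govern both the optimal rate and the memory needed for acceleration. If the optimizer contains $n$ of the $N$ harmonics and the condition ratio is $\kappa$, the optimal rate over all deterministic first-order methods is the root of $\kappa(1-\rho^{2N})(1-\rho^n)=1+\rho^n$. We then determine the optimal order in $\kappa$ of the time constant of linear time-invariant methods with any given number of states. Order $\sqrt\kappa$ is attainable exactly when this number reaches an explicit threshold, which is at least $n+N/2$. Below the threshold, the optimal exponent of $\kappa$ runs through $1,\frac23,\frac59,\frac9{17},\frac{13}{25},\dots$ as states are added.
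\end{abstract}

\section{Introduction}

Many decision problems in control, signal processing, and learning have to be solved while their data change. When a known exosystem generates the change, a first-order method can be viewed as a linear system in feedback with a moving gradient, and it can be designed with the tools of robust control~\cite{LRP,SE}. The internal model principle of time-varying optimization~\cite{BCZ,IMP} says what this system must contain in order to converge, namely, a pole at each mode of the optimal trajectory. For smooth strongly convex objectives, these modes lie among the \emph{harmonics} of the exosystem, which are the products of its eigenvalues. Van Scoy and Bianchin~\cite{source} therefore embed all $N$ harmonics and design the rest of the algorithm by semidefinite programming.

The optimizer may, however, be known to contain only $n<N$ of the harmonics. A sinusoidal target observed through sensors whose sensitivity varies with its phase has $n=2$. Losses that share a minimizer and are visited cyclically have $n=1$. The other harmonics act only on the shape of the objective, and we call them \emph{silent}. Convergence does not require a model of the silent harmonics. We ask whether \emph{fast} convergence does.

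\medskip
{\it Contributions:}
Our first contribution is the exact optimal rate for every finite set of harmonics and every conjugate-symmetric choice of silent ones. It is attained by an explicit linear time-invariant (LTI) method with $N+n$ states, and no deterministic method, linear or not, improves on it (Theorem~\ref{thm:rate}). Our main contribution is the tradeoff between memory and rate. For every number of states, we determine the best time constant of an LTI method up to factors independent of the condition ratio $\kappa$ (Theorem~\ref{thm:order}). In static optimization, one state gives order $\kappa$ and two states give the optimal order $\sqrt\kappa$. With silent harmonics, there is an infinite hierarchy of exponents in between. For instance, if the optimizer is constant and $N\ge3$, the best two-state method has time constant of order $\kappa^{2/3}$, and order $\sqrt\kappa$ takes exactly $\lceil N/2\rceil+1$ states.

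\medskip
{\it Related works:}
In the static case, the triple momentum method~\cite{TM} has rate $1-1/\sqrt\kappa$, which Drori and Taylor~\cite{DT} proved optimal. Theorem~\ref{thm:rate} recovers this rate at $N=1$, and its lower bound follows their combination of a zero-chain function with a resisting oracle~\cite{NY}. For quadratics with a constant Hessian and a model of degree $n$, the rate of minimal-order LTI methods is at least $(\frac{\kappa-1}{\kappa+1})^{1/n}$~\cite{limits}. For polynomial drift and unrestricted order, the corresponding bound is $(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^{1/n}$~\cite{WPS}. We borrow from~\cite{UPS,WPS} the view of algorithm design as an interpolation problem. Silent harmonics play no role in these works because the Hessian does not vary. Beyond quadratics, the rates in~\cite{source} are computed numerically and come without lower bounds.

Our certificates are Zames--Falb multipliers~\cite{ZF} whose delays are multiples of the period. This class is due to Altshuller~\cite{Alt}, and Heath, Das, and Carrasco~\cite{HDC} study its phase limitations. Lemma~\ref{lem:phase} realizes limitations of this kind by actual objectives, adapting the static arguments of~\cite{ZCH,SC} and the roots-of-unity cycles of~\cite{GTD}. Parametric resonance of momentum under periodic data was identified in~\cite{Ban}. One of our designs adds several momentum terms with geometrically spaced damping, as in aggregated momentum~\cite{AggMo}. To our knowledge, neither the exact rate in the presence of silent harmonics, nor the threshold, nor the optimal exponents below it have appeared before.

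\medskip
{\it Notation:}
We write $\F_{\mu,L}$ for the $L$-smooth and $\mu$-strongly convex functions, where $0<\mu<L$ and $\kappa=L/\mu$. Transfer functions have variable $\zeta$, exterior regions such as $|\zeta|>1$ include $\infty$, and $\Z$ is the forward shift. We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a/b\to0$. We identify $\complex^j$ with $\real^{2j}$.

\section{Problem Setup}

As in~\cite{source}, we seek to minimize $f_k(z)=f(z,\theta_k)$ over $z\in\real^d$, where $\theta_{k+1}=S\theta_k$ and $S$ is diagonalizable with eigenvalues $\lambda$ of unit modulus. The set of harmonics $\Omega_\lambda$ consists of all products of these eigenvalues, with repetition. We take it to be finite, as the synthesis in~\cite{source} requires. It is then the group of $N$th roots of unity for $N=|\Omega_\lambda|$, and $S^N=I$. For generic $\theta_0$, the points $\theta_0,\dots,\theta_{N-1}$ are distinct, so $f$ may be prescribed independently at each of them. This leads to the following assumption.

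\begin{assumption}[Objective]\label{as:obj}
For all $k\ge0$, we have $f_k\in\F_{\mu,L}$ and $f_{k+N}=f_k$.
\end{assumption}

\begin{assumption}[Optimizer]\label{as:opt}
The minimizer of $f_k$ is $z_k^\star=\sum_{\omega\in\Omega}a_\omega\omega^k$ for some unknown $a_\omega\in\complex^d$. The set $\Omega\subseteq\Omega_\lambda$ is known, is closed under conjugation, and has $n\ge1$ elements.
\end{assumption}

We call the harmonics in $\Omega$ \emph{active} and the others \emph{silent}. An \emph{instance} is a sequence $(f_k)$, in any dimension, that satisfies both assumptions. When $\Omega=\Omega_\lambda$, Assumption~\ref{as:opt} holds automatically. Unlike~\cite{source}, we do not exclude constant optimizers.

At time $k$, a method selects $z_k$ and receives $w_k=\nabla f_k(z_k)$. An \emph{LTI method of order $m$} has the form
\begin{equation}\label{eq:alg}
x_{k+1}=(A\otimes I_d)x_k+(B\otimes I_d)w_k,\qquad z_k=(C\otimes I_d)x_k,
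\end{equation}
with $A\in\real^{m\times m}$, $B\in\real^{m\times1}$, and $C\in\real^{1\times m}$. It stores $m$ vectors in $\real^d$, and its matrices may depend on $\mu$, $L$, $N$, and $\Omega$.

\begin{definition}
Method~\eqref{eq:alg} \emph{tracks with rate} $\rho\in(0,1)$ if there is a constant $c$ such that, for all instances, initial states, and times,
\[
\|z_k-z_k^\star\|\le c\,\rho^k\bigl(\|x_0\|+\max_j\|z_j^\star\|\bigr).
\]
We let $\rho_m$ be the infimum of these rates over methods of order at most $m$, and we call $\tau_m=1/(1-\rho_m)$ the \emph{optimal time constant}.
\end{definition}

\begin{problem}\label{prob}
Determine the optimal rate when the method is unrestricted, and determine how $\tau_m$ grows with $\kappa$ for each order $m$.
\end{problem}

\section{Optimal Rate and Algorithm Order}

In this section, we state our solution to Problem~\ref{prob}. We begin with unrestricted methods.

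\begin{theorem}[Optimal rate]\label{thm:rate}
Let $\rho_\star$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:rate}
\kappa\,(1-\rho^{2N})(1-\rho^n)=1+\rho^n.
\end{equation}
\begin{itemize}
\item[(i)] There is an LTI method of order $N+n$ that tracks with every rate $\rho\in(\rho_\star,1)$.
\item[(ii)] Let $K\ge0$ and $d\ge2K+n+1$. Consider any deterministic rule that selects $z_k$ from past gradients and function values. There is an instance on $\real^d$ with $\max_j\|z_j^\star\|=1$ on which
\[
\|z_K-z_K^\star\|\ge\rho_\star^{K+N-1}.
\]
\end{itemize}
In particular, $\rho_m=\rho_\star$ for all $m\ge N+n$.
\end{theorem}

As $\kappa\to\infty$, equation~\eqref{eq:rate} gives $1/(1-\rho_\star)\sim\sqrt{nN\kappa}$. When $n=N$, it gives $\rho_\star^N=1-1/\sqrt\kappa$, the rate of triple momentum. When $N\to\infty$ with $n$ fixed, it gives $\rho_\star^n\to\frac{\kappa-1}{\kappa+1}$, the rate of gradient descent.

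The optimal method spends a state on every harmonic, silent or not. To say how much of this memory is needed, note that the active harmonics cut the unit circle into $n$ arcs. Write their lengths as $2\pi N_1/N,\dots,2\pi N_n/N$, so that the $N_j$ are positive integers with sum $N$. Define
\begin{equation}\label{eq:threshold}
m_\star=n+\sum_{j=1}^n\Bigl\lceil\frac{N_j}2\Bigr\rceil .
\end{equation}

\begin{theorem}[Memory--rate tradeoff]\label{thm:order}
No LTI method of order $m<n$ tracks with any rate. Fix $N$, $\Omega$, and $m\ge n$, and let $q=\lfloor m/n\rfloor$. Then $\tau_m\asymp\kappa^\alpha$ as $\kappa\to\infty$, where
\[
\alpha=\begin{cases}
1 & \text{if } m<m_\star \text{ and } q=1,\\[2pt]
2/3 & \text{if } m<m_\star \text{ and } q=2,\\[2pt]
\dfrac12+\dfrac1{2+8\lfloor q^2/4\rfloor} & \text{if } m<m_\star \text{ and } q\ge3,\\[8pt]
1/2 & \text{if } m\ge m_\star.
\end{cases}
\]
The implied constants depend only on $m$ and $N$. The lower bounds use only instances of dimension at most four.
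\end{theorem}

\begin{example}
Let $\Omega=\{1\}$ and $N=10$, so that ten functions with a common minimizer are visited cyclically. The internal model is one integrator, yet $m_\star=6$. For $m=1,\dots,6$, the optimal time constants have orders $\kappa$, $\kappa^{2/3}$, $\kappa^{5/9}$, $\kappa^{9/17}$, $\kappa^{13/25}$, and $\kappa^{1/2}$.
\end{example}

The methods are constructed in Section~\ref{sec:design}, and the lower bounds are proved in the appendices.

Theorem~\ref{thm:order} can be read as an internal model principle for acceleration. To accelerate, the loop needs a phase lag close to $\pi$ next to each active harmonic. Periodic curvature couples these frequencies to the silent harmonics, where stability then forces the phase to be nearly zero. With $m_\star$ states, the phase can be made to vanish at each silent harmonic. With fewer, it has to be small at all frequencies away from $\Omega$. The $q$ states available to an active harmonic are then split between damping and roll-off. The two effects multiply, which produces the quantity $\max_l l(q-l)=\lfloor q^2/4\rfloor$.

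\section{Multiplier-Based Design}\label{sec:design}

We first describe a method by one scalar transfer function and give a frequency-domain test for its rate. We then construct transfer functions that pass the test.

\subsection{Transformations}

Let $G(\zeta)=C(\zeta I-A)^{-1}B$ and $p_h(\zeta)=\det(\zeta I-A-hBC)$. Since $p_h=p_0(1-hG)$, we have $(L-\mu)p_0=Lp_\mu-\mu p_L$ and
\begin{equation}\label{eq:G}
G=\frac{p_\mu-p_L}{Lp_\mu-\mu p_L}.
\end{equation}
By the Cayley--Hamilton theorem, every trajectory of~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:io}
(Lp_\mu-\mu p_L)(\Z)\,z=(p_\mu-p_L)(\Z)\,w.
\end{equation}
If $(A,C)$ is observable, every solution of~\eqref{eq:io} arises from some initial state. Conversely, any two real monic polynomials $p_\mu,p_L$ of degree $m$ define a method of order $m$, through the observable canonical form of~\eqref{eq:G}.

Define the signals
\[
e_k=z_k-z_k^\star,\qquad u_k=w_k-\mu e_k,\qquad v_k=Le_k-w_k,
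\]
so that $u+v=(L-\mu)e$. The method contains the internal model if $p_0$ vanishes on $\Omega$, that is, if $p_L=\kappa p_\mu$ on $\Omega$. In that case, \eqref{eq:io} is equivalent to
\begin{equation}\label{eq:uv}
p_\mu(\Z)\,v+p_L(\Z)\,u=0.
\end{equation}
We therefore design the real rational function $T=p_L/p_\mu$, subject to
\begin{equation}\label{eq:interp}
T(\infty)=1,\qquad T(\omega)=\kappa\quad\text{for all }\omega\in\Omega.
\end{equation}

\subsection{Analysis}

The following is a version of the multiplier test of~\cite{ZF,Alt}. We include a proof to keep track of the rate.

\begin{proposition}[Analysis]\label{prop:analysis}
Let $\rho\in(0,1)$ and $M(\zeta)=1-\sum_{j\ge1}\beta_j\zeta^{-jN}$, where $\beta_j\ge0$ and $\sum_j\beta_j\rho^{-2jN}\le1$. Suppose that~\eqref{eq:interp} holds, that all roots of $p_\mu$ lie in $|\zeta|<\rho$, and that $\re(MT)>0$ on $|\zeta|=\rho$. Then the method tracks with rate $\rho$.
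\end{proposition}

\begin{proof}
The function $g_k(e)=f_k(z_k^\star+e)-f_k(z_k^\star)-\frac\mu2\|e\|^2$ is convex, $(L-\mu)$-smooth, and $N$-periodic in $k$. Hence
\[
g_k(e')\ge g_k(e)+\langle\nabla g_k(e),e'-e\rangle+\frac{\|\nabla g_k(e)-\nabla g_k(e')\|^2}{2(L-\mu)}.
\]
Set $\phi_k=(L-\mu)g_k(e_k)-\frac12\|u_k\|^2$, and let $\phi,u,v$ vanish at negative times. Taking $(e,e')$ equal to $(0,e_k)$, $(e_k,0)$, and, if $jN\le k$, $(e_k,e_{k-jN})$ gives
\[
0\le\phi_k\le\langle u_k,v_k\rangle,\qquad \phi_k-\phi_{k-jN}\le\langle u_k,v_k-v_{k-jN}\rangle\quad(j\ge1).
\]
Thus $\langle u_k,(Mv)_k\rangle\ge\phi_k-\sum_j\beta_j\phi_{k-jN}$. With $\langle x,y\rangle_K=\sum_{k=0}^K\rho^{-2k}\langle x_k,y_k\rangle$, summation yields $\langle u,Mv\rangle_K\ge0$.

By~\eqref{eq:uv}, $v=-Tu+\xi$, where $Tu$ is the zero-state response and $p_\mu(\Z)\xi=0$. The first $m$ samples of $\xi$ are bounded by a constant times $r_0=\|x_0\|+\max_j\|z_j^\star\|$. Hence $\|\xi\|_K\lesssim r_0$, uniformly in $K$ and in the instance. By causality and Parseval's identity,
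\[
\|u\|_K^2\lesssim\langle u,MTu\rangle_K\le\langle u,M\xi\rangle_K\lesssim r_0\|u\|_K .
\]
So $\|u\|_K$, $\|v\|_K$, and $\|e\|_K$ are all $O(r_0)$.
\end{proof}

\subsection{Synthesis with unrestricted order}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Let $D(\zeta)=\prod_{\omega\in\Omega}(\zeta-\omega)$ and $\tilde D(\zeta)=\prod_{\omega\in\Omega}(\zeta-\rho_\star^2\omega)$. The method is~\eqref{eq:G} with
\begin{equation}\label{eq:optimal}
p_\mu=(\zeta^N-\rho_\star^{2N})\,\frac{\tilde D+\rho_\star^nD}{1+\rho_\star^n},\qquad
p_L=\zeta^N\,\frac{\tilde D-\rho_\star^nD}{1-\rho_\star^n}.
\end{equation}
The function $\Phi=\rho_\star^nD/\tilde D$ is analytic on $|\zeta|\ge\rho_\star$, has unit modulus on $|\zeta|=\rho_\star$, and vanishes on $\Omega$. So $|\Phi|<1$ on $|\zeta|>\rho_\star$, and $p_\mu$ has no roots there. With $M=1-\rho_\star^{2N}\zeta^{-N}$, the product
\[
MT=\frac{1+\rho_\star^n}{1-\rho_\star^n}\cdot\frac{1-\Phi}{1+\Phi}
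\]
has positive real part on $|\zeta|>\rho_\star$. On $\Omega$ we have $M=1-\rho_\star^{2N}$, so~\eqref{eq:rate} gives $T=\kappa$. Proposition~\ref{prop:analysis} applies to every $\rho\in(\rho_\star,1)$.
\end{proof}

\subsection{Synthesis with fixed order}

We now prove the upper bounds in Theorem~\ref{thm:order}. Throughout this subsection, $\rho=1-\delta$ with $\delta$ small, and implied constants depend only on $m$ and $N$. It is convenient to design on the unit circle and to meet~\eqref{eq:interp} only approximately.

\begin{definition}
A family of real rational functions $T_0$ of degree at most $m$, indexed by $\delta$, is a \emph{prototype with gain} $\gamma=\gamma(\delta)\to+\infty$ if the following hold for some $\epsilon=\epsilon(\delta)\in[0,1]$.
\begin{itemize}
\item[(P1)] On $|\zeta|>1$, the function $T_0$ is analytic and $\re\bigl((1-\zeta^{-N})^{1-\epsilon}T_0\bigr)\ge0$.
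\item[(P2)] For some $r$ with $0\le1-r\lesssim\delta$, each point $r\omega$ with $\omega\in\Omega$ is a pole of $T_0$.
\item[(P3)] $T_0(\infty)=O(1)$, and $T_0(\omega/\rho^2)=\gamma+O(1)$ for all $\omega\in\Omega$.
\end{itemize}
\end{definition}

\begin{lemma}[Realization]\label{lem:proto}
Given a prototype, there is $c>0$ such that $\rho_m\le1-\delta$ whenever $\delta$ is small and $\kappa\le c\gamma$.
\end{lemma}

\begin{proof}
The function $E_\omega(\zeta)=(1-r\rho^2)\omega/(\zeta-r\rho^2\omega)$ equals $1$ at $\omega$ and is $O(\delta)$ at the other points of $\Omega$. By (P3), there are unique coefficients $\xi_\omega=O(1)$ for which
\[
T_1(\zeta)=T_0(\zeta/\rho^2)+\sum_{\omega\in\Omega}\xi_\omega E_\omega(\zeta)
\]
equals $\gamma$ on $\Omega$. The function $T_1$ is real by uniqueness, and it has degree at most $m$ by (P2). Its poles lie in $|\zeta|\le\rho^2$.

By the binomial series, $M=(1-\rho^{2N}\zeta^{-N})^{1-\epsilon}$ is admissible in Proposition~\ref{prop:analysis}. On $|\zeta|=\rho$,
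\[
\frac{\re M}{|M|}\ge\frac{1-\rho^N}{|1-\rho^{2N}\zeta^{-N}|}\gtrsim\frac{\delta}{|\zeta-\rho^2\omega|}\gtrsim|E_\omega(\zeta)|.
\]
With (P1), this gives $\re(M(T_1+c_0))>0$ on that circle for a large constant $c_0$. By the mean value property, $T_1(\infty)+c_0>0$, and this number is $O(1)$. So $T=(T_1+c_0)/(T_1(\infty)+c_0)$ satisfies Proposition~\ref{prop:analysis} for a condition ratio $\kappa'\gtrsim\gamma$. Finally, $\F_{\mu,L}\subseteq\F_{\mu,\kappa'\mu}$ when $\kappa\le\kappa'$.
\end{proof}

It remains to find prototypes with $\gamma\asymp\delta^{-1/\alpha}$. For $\omega=e^{\ii t_\omega}$, let $s_\omega=(\zeta-\omega)/(\zeta+\omega)$. This maps $|\zeta|>1$ onto the right half-plane, sends $e^{\ii t}$ to $\ii\tan\frac{t-t_\omega}2$, and sends $\omega/\rho^2$ to $\bar s=(1-\rho^2)/(1+\rho^2)\asymp\delta$. All sums over $\omega$ run over $\Omega$.

\paragraph{The case $m\ge m_\star$.}
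Mark all $N$ harmonics, together with the midpoint of each arc for which $N_j$ is odd. The $j$th arc is then cut into $2\lceil N_j/2\rceil$ pieces. Let $\Sigma(t)=\pm\prod\sin\frac{t-t'}2$, where the product runs over the angles $t'$ of the marked points. This is a real trigonometric polynomial of degree $m_\star-n$. It is odd, because its zeros are simple, symmetric, and include $0$. Each arc has an even number of pieces, so we can choose the sign to make $\Sigma'(t_\omega)>0$ for all $\omega\in\Omega$. Partial fractions give
\[
V(t):=\frac{\Sigma(t)}{|D(e^{\ii t})|^2}=\sum_\omega\beta_\omega\cot\frac{t-t_\omega}2+\sum_{j=1}^{m_\star-2n}\beta'_j\sin jt,
\]
with $\beta_\omega=\beta_{\bar\omega}>0$ and $\beta_j'$ real. Fix $c_1$ with $c_1\beta_\omega\ge3N$ for all $\omega$, and let $g_\omega=2-c_1\beta_\omega\bar s\in[1,2]$. Take $\epsilon=0$ and
\[
T_0=c_0+c_1\Bigl(\sum_\omega\frac{\beta_\omega}{s_\omega}+\sum_{j=1}^{m_\star-2n}\beta_j'\zeta^{-j}\Bigr)+\sum_\omega\frac{g_\omega}{s_\omega^2}.
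\]
This has degree at most $m_\star$. It satisfies (P2) with $r=1$ and (P3) with $\gamma=2/\bar s^2\asymp\delta^{-2}$.

On the unit circle, $\im T_0=-c_1V$, so
\[
\re\bigl((1-e^{-\ii Nt})T_0\bigr)=(1-\cos Nt)\Bigl[\re T_0+c_1V(t)\cot\frac{Nt}2\Bigr].
\]
Near a silent harmonic, the bracket is bounded because $V$ vanishes there. Near an active one, its leading term is $4(c_1\beta_\omega/N-g_\omega)/(t-t_\omega)^2\ge4/(t-t_\omega)^2$. Hence the bracket is positive everywhere once the constant $c_0$ is large. The function $(1-\zeta^{-N})T_0-2N\sum_\omega g_\omega/s_\omega$ is analytic on $|\zeta|\ge1$ and has the same nonnegative real part on the circle. The minimum principle and $\re(1/s_\omega)\ge0$ now give (P1).

\paragraph{The case $q=1$.}
Take $\epsilon=1$ and $T_0=\sum_\omega1/s_\omega$. This is a prototype with gain $1/\bar s\asymp\delta^{-1}$.

\paragraph{A reduction for $q\ge2$.}
We take $T_0=\sum_\omega(c_0+Q(s_\omega))$, where $Q$ is real, strictly proper, and of degree at most $q$, with poles in the open left half-plane. Then $T_0$ has degree at most $nq\le m$. Write $Q(\ii x)=-X(x)-\ii Y(x)$ for $x>0$. We claim that (P1) holds for a large constant $c_0$, provided that $\epsilon>0$ is small and
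\begin{align}
&Y\ge0\quad\text{and}\quad X\le\frac{Y}{4N(x+\epsilon)}+O(1) &&\text{for all }x>0,\label{eq:Q1}\\
&Y\lesssim\epsilon &&\text{for }x\ge\tan\tfrac{\pi}{4N}.\label{eq:Q2}
\end{align}
The multiplier in (P1) is invariant under $\zeta\mapsto\omega\zeta$. By symmetry and the minimum principle, it suffices to check that
\[
c_0-X+Y\tan\psi\ge0\qquad\text{at }x=\tan(t/2),\quad 0<t<\pi,
\]
where $\psi=(1-\epsilon)\Arg(1-e^{-\ii Nt})$ and the zeros of the multiplier are excluded. For $t\le\frac\pi{2N}$, we have $\psi=(1-\epsilon)(\pi-Nt)/2$. Hence $0<\cot\psi\le4N(x+\epsilon)$, and~\eqref{eq:Q1} applies. For larger $t$, we have $|\tan\psi|\le1/\epsilon$, so~\eqref{eq:Q1} and~\eqref{eq:Q2} bound $X-Y\tan\psi$ from above by a constant. This proves the claim.

In both designs below, $\Lambda$ is a large constant and $\eta\to0$ parameterizes the family. The poles of $Q$ tend to zero and include $-\delta$, which gives (P2). Moreover, $Q=O(1)$ on the part of the right half-plane where $|s|\gtrsim1$, which gives (P3) with $\gamma=Q(\bar s)$.

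\paragraph{The case $q=2$.}
Take $\epsilon=\eta^2$, $\delta=\eta^4$, and
\[
Q(s)=\frac{\eta^2}{(s+\delta)^2}+\frac{\Lambda\eta^2}{s+\delta}.
\]
With $\bar X=\eta^2x^2/(x^2+\delta^2)^2$, we have $X\le\bar X$ and
\[
Y\ge(2\delta/x+\Lambda x)\bar X\ge(2\sqrt\Lambda\,\epsilon+\Lambda x/2)\bar X.
\]
This gives~\eqref{eq:Q1} for large $\Lambda$, and~\eqref{eq:Q2} is immediate. The gain is $\gamma\asymp\eta^2/\delta^2=\delta^{-3/2}$.

\paragraph{The case $q\ge3$.}
Let $l=\lfloor q/2\rfloor$ and $J=l(q-l)=\lfloor q^2/4\rfloor$. Take
\[
\epsilon=\eta^{2(q-l)},\qquad b_j=\Lambda\eta^2(\Lambda\epsilon)^{2j}\quad(0\le j\le l),\qquad \delta=b_{l+1}=b_l\asymp\eta^{4J+2}.
\]
We first supply damping through the following function of degree $l+2$:
\[
\bar Q(s)=\sum_{j=0}^l\frac{\eta^2}{(s+b_j)(s+b_{j+1})},\qquad \bar Q(\ii x)=-\bar X-\ii\bar Y.
\]
We have $\bar X\le(l+1)\eta^2/x^2$ for all $x>0$, and $\bar X\le0$ for $x\le\delta$. The $j$th term of $\bar Y$ is positive, and for $x\ge b_{j+1}$ it satisfies
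\[
\frac{\eta^2x(b_j+b_{j+1})}{(x^2+b_j^2)(x^2+b_{j+1}^2)}\ge\frac{\eta^2}{4x^2}\min\Bigl(\frac x{b_j},\frac{b_j}x\Bigr).
\]
On $[b_{j+1},b_j]$ with $j<l$, we use terms $j$ and $j+1$, noting that $x/b_j+b_{j+1}/x\ge\max(2\Lambda\epsilon,x/b_0)$. On $[b_0,\eta]$, we use term $0$, noting that $b_0/x\ge\Lambda\eta$. For small $\eta$, we obtain
\begin{equation}\label{eq:damping}
\bar Y\ge\frac{\Lambda\eta^2}{8x^2}(x+\epsilon)\qquad\text{for }\delta\le x\le\eta.
\end{equation}

We spend the remaining $q-l-2\ge0$ states on roll-off. Let $W(s)=(1-s^2/\eta^2)^{-(q-l-2)}$, and let $Q$ be the sum of the principal parts of $(\bar Q(s)-\bar Q(-s))W(s)$ at its poles in the left half-plane. Then $Q$ has degree at most $q$. The function being decomposed is odd and vanishes at infinity, so it equals $Q(s)-Q(-s)$. Therefore
\[
Y=(1+x^2/\eta^2)^{-(q-l-2)}\,\bar Y.
\]
For $x\gtrsim1$ we have $\bar Y\lesssim\eta^4$, so $Y\lesssim\eta^{2(q-l)}=\epsilon$. This is~\eqref{eq:Q2}.

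Next, $Q-\bar Q$ is the sum of the principal parts of $(\bar Q(s)-\bar Q(-s))(W(s)-1)$ at the points $-b$ with $b\in\{\eta,b_0,\dots,b_l\}$. The ratio of any two of these numbers tends to $0$ or $\infty$. So on the circle $|s+b|=b/2$, we have $|\bar Q(\pm s)|\lesssim\eta^2/b^2$ and $|W-1|\lesssim b^2/\eta^2$. By Cauchy's formula, $Q-\bar Q=O(1)$ on $\re s\ge0$. In particular, $X=\bar X+O(1)$, which proves~\eqref{eq:Q1} for $x\le\delta$ and for $x\ge\eta$. For $\delta\le x\le\eta$, it follows from~\eqref{eq:damping} and $Y\ge2^{-q}\bar Y$ once $\Lambda\ge32N(l+1)2^q$. The gain is
\[
\gamma=\bar Q(\bar s)+O(1)\asymp\eta^2/\delta^2\asymp\delta^{-(4J+1)/(2J+1)}=\delta^{-1/\alpha}.
\]
By Lemma~\ref{lem:proto}, all upper bounds in Theorem~\ref{thm:order} follow. \qed

\section{Numerical Illustration}

We evaluate our formulas for the exosystem simulated in~\cite{source}, which has frequency $\pi/3$ and hence $N=6$. As in that work, the rates are for $\kappa=10$.

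\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|l}
$\Omega$ & arcs $N_j$ & $\rho_\star$ & $m_\star$ & $\alpha$ for $m=n,\dots,m_\star-1$\\\hline
$\{1\}$ & $6$ & $0.805$ & $4$ & $1,\ 2/3,\ 5/9$\\
$\{e^{\pm\ii\pi/3}\}$ & $2,4$ & $0.880$ & $5$ & $1,\ 1,\ 2/3$\\
$\{1,-1\}$ & $3,3$ & $0.880$ & $6$ & $1,\ 1,\ 2/3,\ 2/3$\\
$\{1,e^{\pm\ii\pi/3}\}$ & $1,1,4$ & $0.907$ & $7$ & $1,\ 1,\ 1,\ 2/3$\\
$\Omega_\lambda$ & $1,1,1,1,1,1$ & $0.939$ & $12$ & all equal to $1$
\end{tabular}
\end{center}

Three points are worth noting.
\begin{itemize}
\item The method synthesized in~\cite{source} has rate $0.9672$, while the optimum is $(1-1/\sqrt{10})^{1/6}\approx0.9386$. Here~\eqref{eq:optimal} reduces to six interleaved copies of triple momentum.
\item For given $n$, the optimal rate depends on an exosystem frequency $2\pi j/N$, in lowest terms, only through its denominator. It is therefore not monotone in the frequency, as was observed numerically for the synthesized rates in~\cite{source}.
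\item The rate depends only on how many harmonics are active, whereas the memory also depends on where they lie. The second and third rows have the same rate but different thresholds.
\end{itemize}

\section{Conclusions}

Harmonics that are absent from the optimizer can be left out of the internal model, but they still limit the rate and still cost memory. We found the exact optimal rate, the exact number of LTI states needed for a time constant of order $\sqrt\kappa$, and the optimal exponent for every smaller number of states. Our results do not give the leading constant of $\tau_m$ for $m<N+n$. Other open directions are the joint limit in $N$ and $\kappa$, and the memory required by methods with time-varying coefficients.

\appendix

\section{Proof of Theorem~\ref{thm:rate}(ii)}

Both appendices use the following objectives. For a closed convex set $U$ containing the origin, define
\[
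g_U(e)=\frac\mu2\|e\|^2+\max_{u\in U}\Bigl\{\langle u,e\rangle-\frac{\|u\|^2}{2(L-\mu)}\Bigr\}.
\]
The second term is convex, with gradient $\Pi_U((L-\mu)e)$, where $\Pi_U$ is the projection onto $U$. So $g_U\in\F_{\mu,L}$, and its minimizer is zero. With $u=w-\mu e$ and $v=Le-w$, the characterization of projections gives
\begin{equation}\label{eq:normal}
w=\nabla g_U(e)\quad\iff\quad u\in U\ \text{ and }\ \langle v,u'\rangle\le\langle v,u\rangle\ \text{ for all }u'\in U.
\end{equation}

In this appendix, we normalize $\mu=1$ and write $\rho=\rho_\star$.

\begin{lemma}[Extremal signal]\label{lem:signal}
There is a real linear combination $(\chi_j)_{j\in\mathbb Z}$ of the sequences $(\omega^j)$, $\omega\in\Omega$, with $\chi_0=1$ and $\sum_{j\ge0}\rho^{2j}\chi_j^2=E$, where $E=1/(1-\rho^{2n})$.
\end{lemma}

\begin{proof}
The Blaschke product $\Psi(x)=\prod_{\omega\in\Omega}(\rho\bar\omega-x)/(1-\rho\omega x)$ has real coefficients, and $\Psi(0)^2=\rho^{2n}$ and $\Psi(0)\Psi(\infty)=1$. Hence $E(1-\Psi(0)\Psi(x))$ vanishes at infinity and has simple poles at the points $1/(\rho\omega)$. Its Taylor coefficients therefore have the form $\rho^j\chi_j$, with $\chi$ in the required span. Its value at zero is $1$. Its mean square on the unit circle is $E^2(1-2\rho^{2n}+\rho^{2n})=E$.
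\end{proof}

Let $\varepsilon_0,\varepsilon_1,\dots$ be orthonormal vectors, and define
\[
z_k^\star=\sum_{j\ge0}\rho^j\chi_{j-k}\,\varepsilon_j,\qquad
\hat u_k=\sum_{j\ge k}\rho^j\chi_{j-k}\,\varepsilon_j-\frac{\rho^k}{1-\rho^n}\,\varepsilon_k,\qquad
y_k=z_k^\star-\hat u_k.
\]
The sequence $z^\star$ has its modes in $\Omega$, and $y_k$ lies in the span of $\varepsilon_0,\dots,\varepsilon_k$. Let $a=\rho^n/(1-\rho^{2n})$, and let $\equiv$ denote congruence modulo $N$. For $j<l$ with $j\equiv l$, we have $z_j^\star=z_l^\star$ and $y_j\perp\hat u_l$. Lemma~\ref{lem:signal} and~\eqref{eq:rate} then give
\begin{equation}\label{eq:gram}
\langle\hat u_j,\hat u_l\rangle=\langle z_l^\star,\hat u_l\rangle=-a\rho^{2l},\qquad
\|\hat u_l\|^2+a\rho^{2l}=\frac{\rho^{n+2l}}{(1-\rho^n)^2}=\kappa a(1-\rho^{2N})\rho^{2l},
\end{equation}
where the identities not involving $j$ hold for all $l\ge0$.

Fix the horizon $K$. Let $\mathcal T$ be the span of the tails $\sum_{j\ge K}\rho^j\chi_{j-k}\varepsilon_j$ over all $k$, which has dimension at most $n$. Every $z_k^\star$, and every $\hat u_l$ with $l<K$, lies in $\operatorname{span}(\varepsilon_0,\dots,\varepsilon_{K-1})\oplus\mathcal T$. Each isometric embedding of this space in $\real^d$ defines an instance
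\[
f_k(z)=g_{U_k}(z-z_k^\star),\qquad U_k=\conv\bigl(\{0\}\cup\{\hat u_l: l\equiv k,\ 0\le l<K\}\bigr).
\]

\begin{lemma}[Zero chain]\label{lem:chain}
Let $k<K$, and let $z$ be orthogonal to $\varepsilon_k,\dots,\varepsilon_{K-1}$ and to $\mathcal T$. Then $f_k(z)$ and $\nabla f_k(z)$ are determined by $z$ and $\varepsilon_0,\dots,\varepsilon_k$.
\end{lemma}

\begin{proof}
Let $u=\sum_j\vartheta_j\hat u_j$ be the projection of $(\kappa-1)(z-z_k^\star)$ onto $\conv\{\hat u_j:j\equiv k,\ 0\le j\le k\}$, written as a convex combination. Let $v=(\kappa-1)(z-z_k^\star)-u$. Then $\langle v,\hat u_j\rangle\le\langle v,u\rangle$ for these indices $j$. Since $z\perp\hat u_l$ for $k\le l<K$, equation~\eqref{eq:gram} gives
\[
\langle v,u\rangle\ge\langle v,\hat u_k\rangle\ge(\kappa-1)a\rho^{2k}-\|\hat u_k\|^2=\kappa a\rho^{2(k+N)}>0.
\]
For $k<l<K$ with $l\equiv k$, it also gives $\langle v,\hat u_l\rangle=\kappa a\rho^{2l}\le\kappa a\rho^{2(k+N)}$. So~\eqref{eq:normal} holds for $U_k$, and
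\[
\nabla f_k(z)=z-z_k^\star+u=z-\sum_j\vartheta_jy_j.
\]
The weights $\vartheta_j$ and the value $f_k(z)$ can be computed from the Gram matrix of $z$, $z_k^\star$, and the $\hat u_j$. This matrix is determined by $\|z\|$ and by $\langle z,\varepsilon_j\rangle$ for $j<k$.
\end{proof}

We now choose the embedding while the method runs. After it selects $z_k$ with $k<K$, we choose a unit vector $\varepsilon_k$ orthogonal to $z_0,\dots,z_k$ and $\varepsilon_0,\dots,\varepsilon_{k-1}$, and we answer as in Lemma~\ref{lem:chain}. After it selects $z_K$, we embed $\mathcal T$ orthogonally to $z_0,\dots,z_K$ and $\varepsilon_0,\dots,\varepsilon_{K-1}$. This is possible because $d\ge2K+n+1$. By Lemma~\ref{lem:chain}, all answers agree with the resulting instance.

Projecting onto $\mathcal T$ gives $\|z_K-z_K^\star\|^2\ge E\rho^{2K}$. For $0\le j<N$, we have
\[
\|z_{N-j}^\star\|^2=\sum_{l\ge0}\rho^{2l}\chi_{l+j}^2\le E\rho^{-2j}.
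\]
Hence $\|z_K-z_K^\star\|\ge\rho^{K+N-1}\max_j\|z_j^\star\|$. The construction is homogeneous, so scaling all $z_k^\star$ and $\hat u_k$ by one constant at the outset makes the maximum equal to one. \qed

\section{Proof of the Lower Bounds in Theorem~\ref{thm:order}}

The proof uses three lemmas. The first turns tracking into constraints on the phase of $T$. The second describes the phase at each scale around an active harmonic. The third counts the zeros of the phase. We assume that $(A,C)$ is observable, since removing unobservable states does not change the outputs.

\begin{lemma}[Phase constraints]\label{lem:phase}
Suppose the method tracks with rate $\rho$. Then its order is at least $n$, the roots of $p_\mu p_L$ lie in $|\zeta|\le\rho$, and~\eqref{eq:interp} holds. Moreover, $T$ omits $(-\infty,0]$ on $|\zeta|\ge1$, and the phase lag $\varphi(t)=-\Arg T(e^{\ii t})\in(-\pi,\pi)$ satisfies:
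\begin{itemize}
\item[(a)] $|\varphi(t+2\pi j/N)-\varphi(t)|<\pi$ for all $t$ and all integers $j$;
\item[(b)] $|\varphi(t)|<\pi-\pi/K$ whenever $e^{\ii Nt}=e^{\pm2\pi\ii/K}$ for an integer $K\ge3$.
\end{itemize}
\end{lemma}

\begin{proof}
For $f_k(z)=\frac h2z^2$ with $h\in[\mu,L]$, every solution of $p_h(\Z)z=0$ is a trajectory. So the roots of $p_h$ lie in $|\zeta|\le\rho$. These polynomials are the convex combinations of $p_\mu$ and $p_L$, so $T$ omits $(-\infty,0]$ on $|\zeta|\ge1$. For $f_k(z)=\frac\mu2|z-\omega^k|^2$ on $\complex$ with $\omega\in\Omega$, both $e_k$ and $w_k$ tend to zero. Then~\eqref{eq:io} forces $p_0(\omega)=0$. This gives~\eqref{eq:interp} and the bound on the order.

(a) Suppose that $T(\zeta)+\beta^2T(\omega\zeta)=0$ for some $\beta>0$, $\omega\in\Omega_\lambda$, and $1\le|\zeta|<\infty$. In $\complex^2$, the signals
\[
u_k=\zeta^k(1,\beta\omega^k),\qquad v_k=-\zeta^k\bigl(T(\zeta),\beta\omega^kT(\omega\zeta)\bigr)
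\]
solve~\eqref{eq:uv}. The complex line $U_k=\complex\,(1,\beta\omega^k)$ is $N$-periodic, contains $u_k$, and is orthogonal to $v_k$. By~\eqref{eq:normal}, these signals form a trajectory for the instance $f_k=g_{U_k}$. But $(L-\mu)\|e_k\|=\|u_k+v_k\|\ge1$, which contradicts tracking. So the continuous function $\Arg T(\zeta)-\Arg T(\omega\zeta)$, which vanishes at infinity, never equals $\pm\pi$ on $|\zeta|\ge1$.

(b) In $\complex$, the signals $u_k=e^{\ii kt}$ and $v_k=-T(e^{\ii t})u_k$ solve~\eqref{eq:uv}. The set $U_k=\conv\{u_{k+jN}:j\ge0\}$ is a regular $K$-gon centered at zero, and it is $N$-periodic in $k$. Its normal cone at $u_k$ consists of the vectors within angle $\pi/K$ of $u_k$. The angle between $v_k$ and $u_k$ is $\pi-|\varphi(t)|$. If (b) failed, \eqref{eq:normal} would again give a trajectory with $\|u_k+v_k\|\ge1$.
\end{proof}

Suppose now that the lower bound in Theorem~\ref{thm:order} fails. Then there is a sequence of methods of order at most $m$, with condition ratios $\kappa$ and rates $1-\delta$, such that
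\begin{equation}\label{eq:contra}
\kappa\,\delta^{1/\alpha}\to\infty,\qquad\text{and in particular}\qquad\kappa\delta\to\infty.
\end{equation}
From here on, asymptotic notation refers to this sequence, and we pass to subsequences freely. Multiplying $p_\mu$ and $p_L$ by a common power of $\zeta$, we take both to have degree $m$. Roots are always counted with multiplicity.

Consider the real trigonometric polynomial
\[
R(t)=\im\bigl(p_\mu\overline{p_L}\bigr)(e^{\ii t})=|p_\mu p_L|(e^{\ii t})\,\sin\varphi(t),\qquad \|R\|=\max_t|R(t)|.
\]
It is nonzero because $T$ is not constant. The function $e^{\ii mt}R(t)$ is a polynomial in $\zeta=e^{\ii t}$, and we call the nonzero roots of this polynomial the \emph{zeros of $R$}. There are at most $2m$ of them, and those off the unit circle come in pairs $y,1/\bar y$. We may assume that each converges on the Riemann sphere. In bounded degree, the maximum of a polynomial on the circle is comparable to its Mahler measure. Hence
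\begin{equation}\label{eq:Rprod}
|R(t)|\asymp\|R\|\prod_{y\text{ zero of }R}\min(1,|e^{\ii t}-y|).
\end{equation}

We make the following construction at each active harmonic $\omega=e^{\ii t_\omega}$. Let $\Delta(y)=\min(1,|y-\omega|)$. Along a subsequence, there are finitely many scales $\sigma_1\ll\sigma_2\ll\dots\ll1$, the last equal to $1$, such that for each root $y$ of $p_\mu p_L$ and each zero $y$ of $R$, the number $\Delta(y)$ is either zero or comparable to one of the scales. A \emph{band} is an interval $[a,b]$ between consecutive scales. A root or zero $y$ is \emph{inner} for this band if $\Delta(y)\lesssim a$; otherwise $\Delta(y)\gtrsim b$. To each band, we attach three integers:
\begin{align*}
n_p&=\text{the number of inner roots of }p_\mu p_L,\\
n_R&=\text{the number of inner zeros of }R,\\
\nu&=\text{the number of inner roots of }p_\mu\text{ minus that of }p_L.
\end{align*}
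We order the bands from small scales to large ones. The inner sets are nested, so $n_p$ and $n_R$ are nondecreasing. We call a band \emph{steep} if $\nu=2$, and we call $t$ \emph{interior} if $a\ll t\ll b$. Finally, for $0<t\le1$, define
\[
H(t)=\|R\|\,\frac{\prod_{y\text{ zero of }R}(\Delta(y)+t)}{\prod_{y\text{ root of }p_\mu p_L}(\Delta(y)+t)}.
\]
Then $H(1)\asymp\|R\|$, and on each band
\begin{equation}\label{eq:slope}
H(t)\asymp H(a)\,(t/a)^{n_R-n_p}.
\end{equation}
We call $n_R-n_p$ the \emph{slope} of the band.

A bound that compares $H(t)$ with $1$, $t$, or $\|R\|$ holds on the whole band as soon as it holds along all interior sequences. Indeed, if the relevant ratio diverged at some points of the band, then by~\eqref{eq:slope} it would still diverge after moving those points into the interior by a factor that grows slowly enough.

\begin{lemma}[Band estimates]\label{lem:band}
On each band, $|\nu|\le2$ and $H\lesssim1$. If $\nu\ne0$, then also $H(t)\gtrsim t$. For interior $t$, the product $R(t_\omega+t)R(t_\omega-t)$ has sign $(-1)^{n_R}$. On a steep band, $n_p$ is even, the slope is odd, and for interior $t$,
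\[
R(t_\omega+t)>0>R(t_\omega-t),\qquad \pi-\varphi(t_\omega+t)\asymp\pi+\varphi(t_\omega-t)\asymp H(t).
\]
\end{lemma}

\begin{proof}
Let $t$ be interior. Each relevant $y$ satisfies $\min(1,|\omega e^{\pm\ii t}-y|)\asymp\Delta(y)+t$, so~\eqref{eq:Rprod} gives
\[
|\sin\varphi(t_\omega\pm t)|\asymp H(t).
\]
In particular, $H\lesssim1$. The zeros of $R$ on the arc from $t_\omega-t$ to $t_\omega+t$ are exactly the inner zeros on the circle. The other inner zeros come in pairs. This gives the sign of the product.

For $|y|<1$, the argument of $\zeta-y$ increases along this arc by an amount in $(0,2\pi)$. The ratio $(\omega e^{\ii t}-y)/(\omega e^{-\ii t}-y)$ tends to $-1$ if $y$ is inner, so the increase tends to $\pi$. If $y$ is not inner, the increase is $O(t/b)$. Therefore
\[
\varphi(t_\omega+t)-\varphi(t_\omega-t)=\nu\pi+o(1).
\]
Since $|\varphi|<\pi$, we get $|\nu|\le2$. If $\nu=2$, then $\varphi(t_\omega\pm t)\to\pm\pi$, which proves the displayed claims. It also shows that $n_R$ is odd, while $n_p$ has the parity of $\nu$.

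Finally, let $\nu\ne0$. Changing $t$ by a bounded factor, we may assume that $t=2\pi/(NK)$ for an integer $K$. By Lemma~\ref{lem:phase}(b), one of the two numbers $|\varphi(t_\omega\pm t)|$ lies in $[\pi/3,\pi-Nt/2]$. Hence $H(t)\gtrsim t$.
\end{proof}

We draw some consequences. Factoring $T$ gives
\[
\kappa=|T(\omega)|\asymp\prod_{\text{bands}}(b/a)^\nu.
\]
Since $\kappa\to\infty$, some band has $\nu\ge1$. Let $b_\star$ be the upper end of the last such band, and let $n_R^\star$ be its value of $n_R$. Let $\Gamma$ be the product of $b/a$ over the steep bands. A band with $\nu\ge1$ has an inner root of $p_\mu$, so it has $a\gtrsim\delta$. Thus
\begin{equation}\label{eq:gain}
\kappa\lesssim\frac{b_\star\Gamma}{\delta}\lesssim\frac{b_\star^2}{\delta^2}.
\end{equation}
If $m\ge m_\star$, this already contradicts~\eqref{eq:contra}. We assume from now on that $m<m_\star$.

By~\eqref{eq:contra} and~\eqref{eq:gain}, $b_\star\Gamma\to\infty$, so there is a steep band at every active harmonic. Steep bands have nonzero slope, $H\lesssim1$, and $H(b_\star)\gtrsim b_\star$. With~\eqref{eq:slope}, this gives the following fact.
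\begin{itemize}
\item[($*$)] If all bands from a given steep band up to $b_\star$ have slope at most zero, then the product of $b/a$ over the steep bands among them is $O(1/b_\star)$.
\end{itemize}
Since $b_\star\Gamma\to\infty$, some band between the first steep band (inclusive) and $b_\star$ has positive slope. Fix one, and call it the \emph{rising band} of $\omega$. It has $n_R>n_p\ge2$, so $n_R^\star\ge3$. If it has $n_R=3$, then $n_p=2$. In that case it has the same inner roots as the first steep band, so it is itself steep.

\begin{lemma}[Zero count]\label{lem:count}
On every steep band of every active harmonic, $H\gtrsim\|R\|$.
\end{lemma}

\begin{proof}
Suppose that $H(t)\ll\|R\|$ along a subsequence, for an interior point $t$ of some steep band. We show that $R$ then has at least $2m_\star$ zeros, which is impossible since $m<m_\star$.

Let $e^{\ii t'}$ be a silent harmonic. Lemma~\ref{lem:band} and Lemma~\ref{lem:phase}(a) give
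\[
\varphi(t'+t)\ge-cH(t),\qquad\varphi(t'-t)\le cH(t)
\]
for a constant $c$. By continuity, $|\varphi|\le cH(t)$ somewhere in $[t'-t,t'+t]$. At that point $|R|\lesssim H(t)\ll\|R\|$. By~\eqref{eq:Rprod}, a zero of $R$ converges to $e^{\ii t'}$.

Next, for each active $\omega$, choose an interior point $\hat t$ of its rising band, and place two markers at $t_\omega\pm\hat t$. Call a marker \emph{regular} if $\pm R(t_\omega\pm\hat t)>0$. The rising band satisfies
\[
n_R\ge3+(\text{the number of irregular markers at }\omega).
\]
Indeed, if $n_R=3$, the band is steep and both markers are regular. If $n_R=4$, the two signs agree and exactly one marker is irregular. If $n_R\ge5$, there is nothing to prove.

For the $j$th arc between active harmonics, let $Z_j$ count the zeros on the circle between its two markers, together with the zeros off the circle that converge to one of its $N_j-1$ silent harmonics. None of these zeros is inner for a rising band. We have shown that $Z_j\ge N_j-1\ge2\lceil N_j/2\rceil-2$. If both markers are regular, then $R$ has opposite signs at them. Since the zeros off the circle are paired, $Z_j$ is then odd, and so $Z_j\ge2\lceil N_j/2\rceil-1$.

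Each marker belongs to exactly one arc. Adding up, the number of zeros of $R$ is at least
\[
3n+\sum_{j=1}^n\bigl(2\lceil N_j/2\rceil-1\bigr)=2m_\star.\qedhere
\]
\end{proof}

We can now finish the proof. On a steep band, the slope is nonzero, $b/a\to\infty$, and $\|R\|\lesssim H\lesssim1$. Hence $H(1)\asymp\|R\|\to0$. By Lemma~\ref{lem:band}, the last band at each active harmonic has $\nu=0$. In other words, equally many roots of $p_\mu$ and of $p_L$ converge to each active harmonic. Fix an active harmonic for which this common number is at most $q=\lfloor m/n\rfloor$. A steep band needs two inner roots of $p_\mu$, so the case $q=1$ is already contradictory.

Let $q\ge2$. Every band at the chosen harmonic has $n_p\le2q$, so the bands above $b_\star$ have slope at least $n_R^\star-2q$. Therefore
\begin{equation}\label{eq:rolloff}
\|R\|\asymp H(1)\gtrsim H(b_\star)\,b_\star^{2q-n_R^\star}\gtrsim b_\star^{2q+1-n_R^\star}.
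\end{equation}
The steep bands with a given value of $n_p$ are consecutive, and we call their union a \emph{block}. On a block $[a,b]$, the slope is odd and nondecreasing. So there is $t_0\in[a,b]$ such that the slope is at most $-1$ below $t_0$ and at least $1$ above it. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:block}
\frac ba\lesssim\frac{H(a)H(b)}{H(t_0)^2}\lesssim\frac{H(b)}{\|R\|^2}\lesssim\frac1{\|R\|^2}.
\end{equation}

\paragraph{The case $q\ge3$.}
Let $l=\lfloor(n_R^\star-1)/2\rfloor$ and $J=\lfloor q^2/4\rfloor$. By~\eqref{eq:rolloff}, $\|R\|\gtrsim b_\star^{2(q-l)}$. On a block, $n_p$ is even and positive, so at most $l$ blocks have $n_p<n_R^\star$. We bound each of them by~\eqref{eq:block}. If other blocks remain, then every band from the first of them up to $b_\star$ has $n_R\le n_R^\star\le n_p$, and ($*$) applies. Hence
\[
\Gamma\lesssim\|R\|^{-2l}b_\star^{-1}\lesssim b_\star^{-4l(q-l)-1}\le b_\star^{-4J-1}.
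\]
By~\eqref{eq:gain},
\[
\kappa\lesssim\min\bigl(b_\star^2\delta^{-2},\ b_\star^{-4J}\delta^{-1}\bigr)\le\delta^{-(4J+1)/(2J+1)}=\delta^{-1/\alpha},
\]
where we took the geometric mean with weights $\frac{2J}{2J+1}$ and $\frac1{2J+1}$. This contradicts~\eqref{eq:contra}.

\paragraph{The case $q=2$.}
Only two roots of $p_\mu$ converge to the chosen harmonic, so there is a single block $[a,b]$, and it has $n_p=2$. Since $n_R^\star\ge3$, inequality~\eqref{eq:rolloff} gives $\|R\|\gtrsim H(b_\star)b_\star\gtrsim b_\star^2$.

If the slope is negative throughout the block, then $\Gamma\lesssim H(a)/H(b)\lesssim\|R\|^{-1}\lesssim b_\star^{-2}$. Otherwise, $n_R\ge3$ at the end of the block. Any bands between $b$ and $b_\star$ have $\nu=1$ and $n_p=3$, so their slopes are nonnegative and $H(b)\lesssim H(b_\star)$. Then~\eqref{eq:block} gives
\[
\Gamma\lesssim\frac1{H(b_\star)b_\star^2}\lesssim b_\star^{-3}.
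\]
In both cases, \eqref{eq:gain} yields $\kappa\lesssim\min(b_\star^2\delta^{-2},\,b_\star^{-2}\delta^{-1})\le\delta^{-3/2}$. This contradicts~\eqref{eq:contra} and completes the proof of Theorem~\ref{thm:order}. \qed

\end{document}
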